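\documentclass[12pt,a4paper,3p]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newdefinition{framework}{Framework}[section]
\newdefinition{rem}{Remark}[section]
\newdefinition{defn}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newproof{proof}{Proof}
\numberwithin{equation}{section}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\gen}{\mathcal{L}(f_{n,\mathcal{H}})-\mathcal{L}(f_{\mathcal{H}})}

\begin{document}
\begin{frontmatter}
\title{An Elementary Proof of the Generalization Rates of Randomized Quasi-Monte Carlo and Monte Carlo Deep Learning for Linear Kolmogorov Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A linear Kolmogorov partial differential equation can be solved by fitting a neural network to $n$ simulated samples. Xiao, Fu and Wang showed that the mean generalization error is $O(n^{-1+\epsilon})$ for randomized quasi-Monte Carlo (RQMC) samples and $O(n^{-1/2+\epsilon})$ for Monte Carlo (MC) samples. We derive both rates, under the same hypotheses, from one elementary lemma. The loss is written as a telescoping sum of step functions, whose coefficients are bounded by the mean value theorem. What remains is to count sample points in boxes. The proof uses no truncation, Koksma--Hlawka inequality, star discrepancy bound or Rademacher complexity. It also improves the MC rate to $O(n^{-1/2})$ and saves one logarithm in the underlying uniform RQMC bound.
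\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear Kolmogorov partial differential equations (PDEs) include the heat equation and the Black--Scholes equation, and they often have too many variables for grid-based methods. Beck et al.~\cite{Beck} used the Feynman--Kac formula to turn such an equation into a regression problem for a neural network. Berner et al.~\cite{Berner} analyzed this regression for independent Monte Carlo (MC) samples.

The training points can also be chosen by quasi-Monte Carlo (QMC) methods. Mishra and Rusch~\cite{Mishra} studied this choice for supervised learning, and Chen et al.~\cite{Chen} and Fu and Wang~\cite{Fu} studied it for the Deep Ritz method. For Kolmogorov PDEs, Xiao, Fu and Wang~\cite{XFW} proved that the mean generalization error is $O(n^{-1+\epsilon})$ with randomized QMC (RQMC) samples and $O(n^{-1/2+\epsilon})$ with MC samples. The difficulty is that the loss is unbounded on the unit cube, while its quadrature error must be controlled for all networks at once.

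There are several approaches to unbounded integrands. Owen~\cite{Owen06}, building on Sobol'~\cite{Sobol73}, replaced the integrand near the boundary by a low variation extension. Ouyang et al.~\cite{Ouyang} used a smoothed projection instead. Both arguments estimate the Hardy--Krause variation of the modified function, apply the Koksma--Hlawka inequality with a star discrepancy bound, and balance the result against a truncation error. He et al.~\cite{He} extended Owen's rate to the root mean squared error. Liu~\cite{Liu} bounded the variance for a single square integrable function through its Walsh expansion and the gain coefficients of scrambled nets. The RQMC proof in~\cite{XFW} follows Owen's route. The MC proof there is a separate argument, which combines the extension with Rademacher complexity bounds for networks.

In this paper, we obtain both rates from Lemma~\ref{lem:key}, which bounds the uniform quadrature error by the errors made in counting points in elementary boxes. Its proof consists of a telescoping sum, the mean value theorem and dominated convergence. For a net, the counts in large boxes are exact by definition. For independent points, the counts are binomial. Each rate then follows by summing one series, and there is no truncation parameter to choose. The only external result in the proofs is that scrambling preserves the net property and makes each point uniform.

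The ingredients have a long history. The idea of expanding in step functions, of which a net integrates the coarse ones exactly, goes back to Sobol'~\cite{Sobol69}; see also~\cite{Entacher,Owen97,HHY,DP}. Tensor products of successive differences are due to Smolyak~\cite{Smolyak}. The closest earlier analysis known to us is that of Liu~\cite{Liu}, who also works level by level under Owen's growth condition. Our contribution is to use differences of midpoint values, whose absolute values have a common bound over the whole function class. This bound takes care of the singularity and of the supremum together, for either sampling method, without a variance formula for scrambled nets.

Section~\ref{sec:pre} describes the learning problem and the sampling methods. Section~\ref{sec:main} proves the convergence rates and applies them to PDEs with affine coefficients. Our Theorems~\ref{thm:class}--\ref{thm:pde} imply the theorems with the same numbers in~\cite{XFW}. Section~\ref{sec:con} contains closing comments.

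\section{Preliminaries}\label{sec:pre}

\subsection{Deep learning framework for linear Kolmogorov PDEs}

Let $u^*$ solve
\begin{equation}\label{eq:pde}
\partial_t u^*=\tfrac12\mathrm{Trace}\left(\sigma\sigma^{\top}\nabla_x^2u^*\right)+\langle\mu,\nabla_xu^*\rangle,\qquad u^*(0,\cdot)=\varphi,
\end{equation}
on $[0,T]\times\mathbb{R}^d$. Let $S_t$ be the diffusion with drift $\mu$ and diffusion matrix $\sigma$, started at a uniform point $X$ of $[a,b]^d$. Under standard regularity conditions, $u^*(T,\cdot)$ is the regression function of $\varphi(S_T)$ on $X$~\cite{Beck}. Simulating $(X,S_T)$ from uniform random numbers leads to the following setting of~\cite{XFW}.

\begin{framework}\label{frame}
Fix $a<b$ and $d,D\in\mathbb{N}$, and put $s=d+D$. Let $F\in L^2((0,1)^s)$, and write $x(u)=a+(b-a)u_{1:d}$ for $u\in(0,1)^s$. Let $\bm u_1,\bm u_2,\dots$ be random points, each uniform on $(0,1)^s$ but not necessarily independent. Set
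\[
I(g)=\int_{(0,1)^s}g(u)\,du,\qquad I_n(g)=\frac1n\sum_{i=1}^ng(\bm u_i).
\]
The risk and the empirical risk are
\[
\mathcal{L}(f)=I\left((f\circ x-F)^2\right),\qquad \mathcal{L}_n(f)=I_n\left((f\circ x-F)^2\right).
\]
The hypothesis class $\mathcal{H}=\{f_\theta:\theta\in\Theta_R\}$ consists of the networks
\[
f_\theta=W_L\circ\rho\circ W_{L-1}\circ\cdots\circ\rho\circ W_1:[a,b]^d\to\mathbb{R}
\]
of a fixed architecture. Here $\rho(y)=y/(1+e^{-y})$ acts on each component, the maps $W_l$ are affine, and the vector $\theta$ of their coefficients ranges over $\Theta_R=\{\theta:\norm{\theta}_\infty\le R\}$ for a fixed $R>0$. We write $f_{\mathcal{H}}$ for a minimizer of $\mathcal{L}$ over $\mathcal{H}$, and $f_{n,\mathcal{H}}$ for a measurably chosen minimizer of $\mathcal{L}_n$ over $\mathcal{H}$.
\end{framework}

\subsection{Randomized quasi-Monte Carlo methods}

Fix an integer base $q\ge2$. An \emph{elementary interval of level} $k\ge0$ is an interval $[lq^{-k},(l+1)q^{-k})$ with $l\in\{0,\dots,q^k-1\}$. An \emph{elementary box} is a product $E=J_1\times\cdots\times J_s$ of elementary intervals, whose levels may differ. We denote its volume by $\abs{E}$ and its counting error by
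\[
\Delta(E)=I_n(\bm1_E)-\abs{E}.
\]
A scrambled $(t,s)$-sequence in base $q$ has the following two properties~\cite{Owen95}.
\begin{enumerate}
\item[(P1)] Each point $\bm u_i$ is uniform on $(0,1)^s$.
\item[(P2)] For $n=q^m$ with $m\ge t$, the first $n$ points almost surely form a $(t,m,s)$-net. This means that $\Delta(E)=0$ for every elementary box of volume $q^{t-m}$.
\end{enumerate}

\subsection{Analysis of the estimation error}

Let $f^*$ be the regression function. By orthogonality, the mean squared distance between $f_{n,\mathcal{H}}$ and $f^*$ over $[a,b]^d$ equals
\[
\left[\gen\right]+\left[\mathcal{L}(f_{\mathcal{H}})-\mathcal{L}(f^*)\right].
\]
Only the first bracket, the \emph{generalization error}, depends on the sample. We bound it by the usual argument for empirical risk minimization. Put
\[
h_\theta=f_\theta\circ x,\qquad g_\theta=h_\theta^2-2h_\theta F.
\]

\begin{lem}\label{lem:erm}
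In Framework~\ref{frame},
\[
0\le\gen\le2\sup_{\theta\in\Theta_R}\abs{I_n(g_\theta)-I(g_\theta)}.
\]
\end{lem}

\begin{proof}
We have $\mathcal{L}(f_\theta)=I(g_\theta)+I(F^2)$ and $\mathcal{L}_n(f_\theta)=I_n(g_\theta)+I_n(F^2)$. Let $\theta_n$ and $\theta_*$ be parameters of $f_{n,\mathcal{H}}$ and $f_{\mathcal{H}}$. Then $I_n(g_{\theta_n})\le I_n(g_{\theta_*})$, so
\[
0\le\gen=I(g_{\theta_n})-I(g_{\theta_*})\le(I-I_n)(g_{\theta_n})-(I-I_n)(g_{\theta_*}).
\]
Each of the last two terms is at most the supremum in absolute value. $\square$
\end{proof}

\section{Main Results}\label{sec:main}

The dimension, the class $\mathcal{H}$, the function $F$ and the parameters $q,t$ are fixed. Implied constants may depend on them and on the growth constants below, but not on $n$.

\subsection{RQMC-based convergence rate}

Write $\delta(y)=\min(y,1-y)$. For $v\subseteq\{1,\dots,s\}$, let $D_v$ differentiate once in each variable indexed by $v$, with $D_\emptyset g=g$. The following is Owen's condition~\cite{Owen06}, in the form for function classes used in~\cite{XFW}.

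\begin{defn}[Boundary growth condition]
A class $\mathcal{G}$ of real functions on $(0,1)^s$ satisfies the boundary growth condition with constants $B_1,\dots,B_s>0$ if, for some $B<\infty$, all the derivatives $D_vg$ exist and
\begin{equation}\label{eq:gc}
\abs{D_vg(u)}\le B\prod_{j=1}^s\delta(u_j)^{-B_j-\bm1\{j\in v\}}
\end{equation}
for all $g\in\mathcal{G}$, $v\subseteq\{1,\dots,s\}$ and $u\in(0,1)^s$. We write $\beta=\max_jB_j$.
\end{defn}

Since $\delta\le1$, the bound remains true when every $B_j$ is replaced by $\beta$. The example $g(u)=1/u_1$ shows that $\beta<1$ is needed to guarantee that $I(g)$ exists. Each $g\in\mathcal{G}$ is continuous, because its first partial derivatives are locally bounded. In particular, the suprema below are lower semicontinuous functions of the sample points, and hence measurable.

The next lemma is the main step for both sampling methods.

\begin{lem}\label{lem:key}
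Let $\mathcal{G}$ satisfy \eqref{eq:gc} with $\beta<1$. There is a constant $C=C(B,\beta,q,s)$ such that, for any random points $\bm u_1,\dots,\bm u_n$ in $(0,1)^s$,
\begin{equation}\label{eq:key}
\E{\sup_{g\in\mathcal{G}}\abs{I_n(g)-I(g)}}\le C\sum_{\ell=0}^\infty(\ell+1)^{s-1}q^{\beta\ell}\max_{\abs{E}=q^{-\ell}}\mathbb{E}\abs{\Delta(E)},
\end{equation}
where $E$ ranges over elementary boxes.
\end{lem}

\begin{proof}
\emph{Step 1: telescoping.} Let $c_J$ be the midpoint of an elementary interval $J$. If $J$ has level $k\ge1$, let $J'$ be the interval of level $k-1$ that contains it. For a function $\psi$ of one variable, put
\[
\Lambda_{[0,1)}\psi=\psi(1/2),\qquad \Lambda_J\psi=\psi(c_J)-\psi(c_{J'})\quad\text{for }J\ne[0,1).
\]
The sum of $\Lambda_J\psi$ over the intervals $J\ni y$ of levels $0,\dots,K$ telescopes to $\psi(y^{(K)})$, where $y^{(K)}$ is the midpoint of the interval of level $K$ containing $y$. For $E=J_1\times\cdots\times J_s$, let $\Lambda_Eg$ be the number obtained by applying $\Lambda_{J_j}$ to the $j$th variable of $g$ for every $j$. Telescoping in each variable gives
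\begin{equation}\label{eq:tel}
g\bigl(u_1^{(K)},\dots,u_s^{(K)}\bigr)=\sum_{E:\ \text{all levels}\ \le K}(\Lambda_Eg)\,\bm1_E(u).
\end{equation}
By continuity, the left side tends to $g(u)$ at every $u\in(0,1)^s$ as $K\to\infty$.

\emph{Step 2: the coefficients.} Let $v=\{j:J_j\ne[0,1)\}$. The mean value theorem, applied successively in the variables $j\in v$, gives
\[
\Lambda_Eg=D_vg(z)\prod_{j\in v}\bigl(c_{J_j}-c_{J_j'}\bigr),
\]
where $z_j$ lies between $c_{J_j}$ and $c_{J_j'}$ for $j\in v$, and $z_j=1/2$ otherwise. For $J\ne[0,1)$ we have $\abs{c_J-c_{J'}}\le\abs{J'}/2\le\delta(c_{J'})$, so $\delta(c_J)\le2\delta(c_{J'})$. As $\delta$ is concave, it follows that $\delta(z_j)\ge\delta(c_{J_j})/2$. Hence \eqref{eq:gc} yields, for every $g\in\mathcal{G}$,
\begin{equation}\label{eq:coef}
\abs{\Lambda_Eg}\le w_E:=B\prod_{j=1}^sw(J_j),\qquad w(J):=q\abs{J}\left(\frac{\delta(c_J)}{2}\right)^{-1-\beta}.
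\end{equation}
For $j\notin v$ we have used $\delta(1/2)^{-\beta}=2^\beta\le w([0,1))$.

At level $k$, the numbers $\delta(c_J)$ have the form $(2l+1)q^{-k}/2$ with an integer $l\ge0$, and each $l$ occurs at most twice. Therefore
\[
\sum_{J\text{ of level }k}w(J)\le Aq^{\beta k},\qquad A=2q\sum_{l=0}^\infty\left(\frac{4}{2l+1}\right)^{1+\beta}<\infty.
\]
The levels of the sides of a box of volume $q^{-\ell}$ add up to $\ell$, and there are at most $(\ell+1)^{s-1}$ ways to choose them. Thus
\begin{equation}\label{eq:sum}
\sum_{\abs{E}=q^{-\ell}}w_E\le BA^s(\ell+1)^{s-1}q^{\beta\ell}.
\end{equation}

\emph{Step 3: integration.} Since $\beta<1$, \eqref{eq:sum} gives $\sum_Ew_E\abs{E}<\infty$. So the functions \eqref{eq:tel} are dominated by the integrable function $\sum_Ew_E\bm1_E$. Applying $I_n-I$ to \eqref{eq:tel} and letting $K\to\infty$, we obtain
\[
\abs{I_n(g)-I(g)}\le\sum_Ew_E\abs{\Delta(E)}.
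\]
The right side does not depend on $g$. Take the supremum over $g$, then the expectation, and use \eqref{eq:sum}. This proves \eqref{eq:key} with $C=BA^s$. $\square$
\end{proof}

For a net, only the tail of the series in \eqref{eq:key} survives.

\begin{thm}\label{thm:class}
Let $\mathcal{G}$ satisfy \eqref{eq:gc} with $\beta=\max_jB_j<1$. For a scrambled $(t,s)$-sequence in base $q$ and $n=q^m\to\infty$,
\[
\E{\sup_{g\in\mathcal{G}}\abs{I_n(g)-I(g)}}=O\left(n^{-1+\beta}(\log n)^{s-1}\right).
\]
\end{thm}

\begin{proof}
Let $r=m-t\ge0$. An elementary box of volume at least $q^{-r}$ is a disjoint union of elementary boxes of volume $q^{-r}$, so it has $\Delta(E)=0$ almost surely by (P2). Every box satisfies $\mathbb{E}\abs{\Delta(E)}\le\E{I_n(\bm1_E)}+\abs{E}=2\abs{E}$ by (P1). The right side of \eqref{eq:key} is therefore at most
\[
2C\sum_{\ell>r}(\ell+1)^{s-1}q^{-(1-\beta)\ell}\le2C(r+1)^{s-1}q^{-(1-\beta)r}\sum_{j=1}^\infty(j+1)^{s-1}q^{-(1-\beta)j},
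\]
where we wrote $\ell=r+j$ and used $\ell+1\le(r+1)(j+1)$. The last series converges, and $q^r=q^{-t}n$. $\square$
\end{proof}

To apply this to the learning problem, we pass the growth condition from the label to the loss.

\begin{lem}\label{lem:loss}
In Framework~\ref{frame}, if $F$ satisfies \eqref{eq:gc} with constants $B_1,\dots,B_s$, then so does the class $\{g_\theta:\theta\in\Theta_R\}$.
\end{lem}

\begin{proof}
The function $h_\theta(u)$ is smooth in $(\theta,u)$, and $\Theta_R\times[0,1]^s$ is compact. Hence all $D_vh_\theta$ and $D_v(h_\theta^2)$ are bounded uniformly in $\theta$ and $u$. By the product rule,
\[
D_vg_\theta=D_v(h_\theta^2)-2\sum_{v'\subseteq v}(D_{v\setminus v'}h_\theta)(D_{v'}F).
\]
The claim follows because the product in \eqref{eq:gc} is at least $1$ and increases with $v$. $\square$
\end{proof}

\begin{thm}\label{thm:rqmc}
In Framework~\ref{frame}, let $F$ satisfy \eqref{eq:gc} with $\beta<1$. For a scrambled $(t,s)$-sequence in base $q$ and $n=q^m\to\infty$,
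\[
\E{\gen}=O\left(n^{-1+\beta}(\log n)^{s-1}\right).
\]
If the $B_j$ can be taken arbitrarily small, the error is $O(n^{-1+\epsilon})$ for every $\epsilon>0$.
\end{thm}

\begin{proof}
Combine Lemmas~\ref{lem:erm} and~\ref{lem:loss} with Theorem~\ref{thm:class}. For the last statement, take $\beta<\min(\epsilon,1)$. $\square$
\end{proof}

\begin{rem}
The bound stated in \cite[Theorem~3.1]{XFW} has $(\log n)^s$ in place of $(\log n)^{s-1}$. Its proof uses \cite[Lemma~A1(iii)]{XFW}, which bounds the variation of an extension of $g$ from $[\eta,1-\eta]^s$ by $O(\eta^{-\beta})$. That estimate fails for $s\ge2$: the function $g(u)=\prod_ju_j^{-\beta}$ already has variation of order $\eta^{-s\beta}$ on this cube. The slip is harmless when the $B_j$ are arbitrarily small. Theorem~\ref{thm:class} shows that the rate stated there also holds for each fixed $\beta\in(0,1)$.
\end{rem}

\subsection{MC-based convergence rate}

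For independent samples, only the estimate of $\Delta(E)$ changes.

\begin{thm}\label{thm:mc}
In Framework~\ref{frame}, let $F$ satisfy \eqref{eq:gc} and let the points $\bm u_i$ be independent. If $\beta<1/2$, then
\[
\E{\gen}=O(n^{-1/2}).
\]
For arbitrary constants $B_j$, the error is $O\bigl(n^{-1/2+\sum_jB_j}\bigr)$.
\end{thm}

\begin{proof}
The count $nI_n(\bm1_E)$ is binomial with parameters $n$ and $\abs{E}$, so
\[
\mathbb{E}\abs{\Delta(E)}\le\left(\E{\Delta(E)^2}\right)^{1/2}\le\sqrt{\abs{E}/n}.
\]
Let $\beta<1/2$. Lemmas~\ref{lem:erm}, \ref{lem:loss} and~\ref{lem:key}, with $q=2$, give
\[
\E{\gen}\le\frac{2C}{\sqrt n}\sum_{\ell=0}^\infty(\ell+1)^{s-1}2^{-(1/2-\beta)\ell}=O(n^{-1/2}).
\]
If $\beta\ge1/2$, then $n^{-1/2+\sum_jB_j}\ge1$, and it suffices to show that the error is bounded. It is at most $\sup_\theta\mathcal{L}(f_\theta)\le2\sup_\theta\norm{f_\theta}_\infty^2+2I(F^2)<\infty$. $\square$
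\end{proof}

This contains the bound $O\bigl(n^{-1/2+\sum_jB_j}(\log n)^{1/2}\bigr)$ of \cite[Theorem~3.3]{XFW}.

\subsection{Applications to linear Kolmogorov PDEs with affine coefficients}

We now check the growth condition for the equations treated in~\cite{XFW}.

\begin{assum}\label{assum}
In \eqref{eq:pde}, the function $\varphi$ is smooth and each of its partial derivatives grows at most polynomially. Moreover, one of the following holds, where $\bar\mu\in\mathbb{R}^d$ and $\bar\sigma\in\mathbb{R}^{d\times d}$:
\begin{enumerate}
\item[(i)] $\mu(x)=\bar\mu$ and $\sigma(x)=\bar\sigma$;
\item[(ii)] $\mu(x)=\mathrm{diag}(x)\bar\mu$ and $\sigma(x)=\mathrm{diag}(x)\bar\sigma$;
\item[(iii)] $\mu$ and $\sigma$ are affine.
\end{enumerate}
\end{assum}

As in~\cite{XFW}, the diffusion is simulated exactly in cases (i) and (ii), and by a fixed number $M$ of Euler--Maruyama steps in case (iii). Let $\Phi$ be the standard normal distribution function. In each case the label is
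\begin{equation}\label{eq:F}
F(u)=\varphi\bigl(\Psi(x,z)\bigr),\qquad x=x(u),\qquad z_j=\Phi^{-1}(u_{d+j}),\quad1\le j\le D.
\end{equation}
In case (i), $D=d$ and $\Psi(x,z)=x+\bar\mu T+\sqrt T\bar\sigma z$. In case (ii), $D=d$ and
\[
\Psi_j(x,z)=x_j\exp\left(\bigl(\bar\mu_j-\tfrac12\norm{\bar\sigma_j}_2^2\bigr)T+\sqrt T\langle\bar\sigma_j,z\rangle\right),
\]
where $\bar\sigma_j$ is the $j$th row of $\bar\sigma$. In case (iii), $D=Md$, the vector $z$ consists of blocks $z^1,\dots,z^M\in\mathbb{R}^d$, and $\Psi(x,z)=S^M$, where
\[
S^0=x,\qquad S^{k}=S^{k-1}+\mu(S^{k-1})\,T/M+\sqrt{T/M}\,\sigma(S^{k-1})z^{k}.
\]

The following computation is standard; compare \cite[Section~3]{Ouyang} and \cite[Section~3.3]{XFW}. We treat the three cases together.

\begin{lem}\label{lem:F}
Under Assumption~\ref{assum}, the function \eqref{eq:F} satisfies \eqref{eq:gc} with $B_1=\dots=B_s=\beta$ for every $\beta>0$. In particular, $F\in L^2((0,1)^s)$.
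\end{lem}

\begin{proof}
Each component of $\Psi$ is a polynomial in $(x,z)$ times the exponential of a linear function of $z$, and so is each of its derivatives. The function $\varphi$ grows at most polynomially, as its derivatives do. By the chain rule, there is a constant $\kappa$ such that $G=\varphi\circ\Psi$ satisfies
\begin{equation}\label{eq:G}
\abs{D_vG(x,z)}\le\kappa\prod_{j=1}^De^{\kappa\abs{z_j}}\qquad\text{for all }v,\ x\in[a,b]^d,\ z\in\mathbb{R}^D.
\end{equation}
For $y\in(0,1)$ and $\zeta=\Phi^{-1}(y)$, we have
\[
\delta(y)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(\abs{\zeta}+\tau)^2/2}\,d\tau\le e^{-\zeta^2/2}.
\]
Together with $\kappa\abs{\zeta}\le\kappa^2/(2\beta)+\beta\zeta^2/2$, this gives
\begin{equation}\label{eq:gauss}
e^{\kappa\abs{\zeta}}\le e^{\kappa^2/(2\beta)}\delta(y)^{-\beta},\qquad\frac{d\zeta}{dy}=\sqrt{2\pi}\,e^{\zeta^2/2}\le\sqrt{2\pi}\,\delta(y)^{-1}.
\end{equation}
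The map $u\mapsto(x,z)$ acts on each coordinate separately. So $D_vF(u)$ equals $D_vG(x,z)$ times a factor $b-a$ for each $j\in v$ with $j\le d$, and a factor $(\Phi^{-1})'(u_j)$ for each $j\in v$ with $j>d$. Now \eqref{eq:G} and \eqref{eq:gauss} give \eqref{eq:gc}. Taking $v=\emptyset$ and $\beta<1/2$ shows that $F\in L^2$. $\square$
\end{proof}

\begin{thm}\label{thm:pde}
Consider Framework~\ref{frame} with the label \eqref{eq:F}, under Assumption~\ref{assum}.
\begin{enumerate}
\item[(i)] For a scrambled $(t,d+D)$-sequence in base $q$, $n=q^m\to\infty$ and every $\epsilon>0$,
\[
\E{\gen}=O(n^{-1+\epsilon}).
\]
\item[(ii)] For independent uniform samples,
\[
\E{\gen}=O(n^{-1/2}).
\]
\end{enumerate}
\end{thm}

\begin{proof}
By Lemma~\ref{lem:F}, Theorems~\ref{thm:rqmc} and~\ref{thm:mc} apply with $\beta$ as small as we wish. $\square$
\end{proof}

\section{Conclusion}\label{sec:con}

The RQMC and MC generalization rates of Xiao, Fu and Wang both follow from inequality \eqref{eq:key}. The sampling method enters only through the mean counting error of an elementary box $E$. For a scrambled net this error is zero when $\abs{E}\ge q^t/n$ and at most $2\abs{E}$ otherwise. For independent points it is at most $\sqrt{\abs{E}/n}$. The networks enter only through a uniform bound on their values and mixed first derivatives, so the proof covers any hypothesis class with such a bound in which the minimizers exist.

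As in~\cite{XFW}, the results are upper bounds for a fixed class and an exact empirical minimizer, with constants that depend on the dimension. They do not address growing architectures or the optimization error of stochastic gradient methods.

\end{document}
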